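# Global solvability of folded concave sparse optimization problems of the Z-type: NP-hard in the worst case, polynomial after one random shift

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the global minimization of a convex loss of the Z-type, that is, a convex submodular function, plus a folded concave sparsity function. We first show that the problem is NP-hard for the SCAD and MCP functions, already for weighted nearly isotonic regression on a directed graph. For piecewise quadratic pairwise separation losses, a fixed piecewise quadratic penalty admits a polynomial algorithm if and only if it is piecewise affine, unless P = NP. The construction also proves that minimizing a quadratic function with a Z-matrix over an order polytope is NP-hard. We then show that one random number removes the difficulty. For any convex submodular loss on a box in $\mathbb R^n$ with sides at most $R$, and any folded concave functions with slopes at most $\lambda$, an inner-outer loop algorithm computes an $\varepsilon$-global minimizer. If all linear coefficients are shifted by the same random scalar with density at most $1/\sigma$, the expected number of convex subproblems is $O(n^3(1+\lambda/\sigma)\log^4(2n\lambda R/\varepsilon))$. Gaussian noise in these coefficients contains such a shift. For rational piecewise quadratic data and a finely discretized uniform shift, an exact global minimizer is obtained with high probability in time polynomial in the input length and $\lambda/\sigma$. Finally, for a quadratic loss with a Stieltjes matrix and piecewise quadratic penalties, we bound the expected number of pieces of the global solution path over a bounded parameter interval.

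**Keywords** Sparse optimization · Folded concave functions · Submodularity · Smoothed analysis · Parametric

**Mathematics Subject Classification** 90C20 · 90C26 · 90C31 · 90C60 · 62J07

## 1 Introduction

In 1978, Topkis [24] showed that the minimizers of a submodular function form a lattice that moves monotonically with the linear term. A differentiable function is submodular exactly when its gradient is a Z-function, the property behind the least-element theory of complementarity problems. Gómez, He and Pang [9] brought this theory to sparse estimation. For a pairwise separation loss plus a folded concave surrogate of the $\ell_0$-function, such as SCAD [7] or MCP [27], they compute a directional stationary solution by solving a linear number of subproblems. For a quadratic loss, they also trace the weighted $\ell_1$-path under conditions on the weights.

Their work leaves three matters unsettled. Global minimization is set aside as out of reach. For general concave penalties, they note that no algorithm is known even for a directional stationary solution. And their parametric results cover neither general weights nor nonconvex penalties.

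The first matter became more pressing when the $\ell_0$-problem itself was reduced to submodular set function minimization, and so shown to be polynomially solvable for such losses [11]. One would expect the continuous surrogates to be no harder than the function they replace. We show that they are harder in the worst case, and that a little randomness in the data makes them tractable.

1. **Worst case.** Global minimization is NP-hard for every penalty having a point of negative curvature, under mild smoothness and computability conditions at that point (Theorem 7). Among piecewise quadratic penalties, exactly the piecewise affine ones are tractable, unless P = NP (Corollary 14).
2. **Random data.** On a bounded box, for every convex submodular loss and all folded concave penalties of slope at most $\lambda$, a random shift of size $\sigma$ makes the expected number of steps polynomial in $n$, $\lambda/\sigma$ and the number of digits of accuracy (Theorem 11). Neither smoothness nor conditioning enters the bound. For rational piecewise quadratic data and fine uniform noise, the solution is exact with high probability (Theorem 13).
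3. **The parametric problem.** For a Stieltjes quadratic loss and piecewise quadratic penalties, a continuously distributed shift bounds the expected number of pieces of the global solution path. The bound is linear in the total number of knots, the parameter range and $\lambda/\sigma$ (Corollary 16).

A "step" is the exact solution of one convex $\ell_1$-regularized problem with the given loss. Our bounds are not strongly polynomial. The hardness result uses numbers with polynomially many digits, and it shows that the dependence on $\lambda/\sigma$ in Theorem 13 cannot be made polylogarithmic unless NP $\subseteq$ BPP.

## 2 Problem formulations

Let $X=[\ell,u]\subset\mathbb R^n$ be a bounded box and $R\triangleq\max_i(u_i-\ell_i)>0$. We write $t_+\triangleq\max(t,0)$, $\mathbf 1$ for the vector of ones, and $\vee,\wedge$ for the componentwise maximum and minimum. Consider

$$\underset{x\in X}{\textbf{minimize}}\ \ \varphi_a(x)\triangleq\theta(x)-a^\top x+\sum_{i=1}^n f_i(|x_i|) \tag{1}$$

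under the following blanket assumptions.

- **(Z)** $\theta:X\to\mathbb R\cup\{\infty\}$ is proper, lower semicontinuous, convex and submodular: $\theta(x\vee z)+\theta(x\wedge z)\le\theta(x)+\theta(z)$.
- **(F)** Each $f_i:\mathbb R_+\to\mathbb R_+$ is continuous, concave and nondecreasing, with $f_i(0)=0$ and $f_i'(0;1)\le\lambda$, where $0<\lambda<\infty$. Its values and one-sided derivatives can be evaluated.

Until Sect. 7, the sparsity parameter is absorbed in $f_i$. An *$\varepsilon$-minimizer* is a feasible point whose value is within $\varepsilon$ of the global minimum. A *step* computes an optimal solution and the optimal value of

$$\underset{x\in B}{\textbf{minimize}}\ \ \theta(x)-b^\top x+\lambda\|x\|_1 \tag{2}$$

for a given vector $b$ and box $B\subseteq X$.

### 2.1 Some source problems

Assumption (Z) holds for the pairwise separation loss of [9]:

$$\theta(x)=\sum_{i}h_i(x_i)+\sum_{(i,j)}g_{ij}(\alpha_{ij}x_i-\beta_{ij}x_j),\qquad \alpha_{ij},\beta_{ij}\ge0, \tag{3}$$

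with real-valued convex $h_i$ and $g_{ij}$. We do not require differentiability, so total variation terms are included along with quadratic and Huber terms. One example is weighted nearly isotonic regression with sparsity control:

$$\textbf{minimize}\ \ \sum_i d_i(x_i-\hat x_i)^2+\sum_{i\ne j}w_{ij}(x_i-x_j)_+^2+\sum_i f(|x_i|),\qquad d_i>0,\ w_{ij}\ge0. \tag{4}$$

Up to a constant, the observations $\hat x$ enter (4) only through the linear term.

We call an instance of (1) *piecewise quadratic* if $\theta$ has the form (3), all $h_i,g_{ij},f_i$ are continuous with finitely many quadratic pieces, and all data are rational. In that case (2) is a convex quadratic program after each argument is split into its increments over the pieces. It is therefore solvable in polynomial time [15].

### 2.2 Random data

A set $U\subseteq\mathbb R^n$ is an *upper set* if $b\in U$ and $b\le b'$ imply $b'\in U$.

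**Definition 1** Let $\sigma>0$ and $\rho\ge0$. A random vector $a$ is *$(\sigma,\rho)$-spread* if
$$\Pr(a\notin U,\ a+\tau\mathbf 1\in U)\le(\tau+\rho)/\sigma$$
for every Borel upper set $U$ and every $\tau\ge0$.

The parameter $\rho$ allows for discrete distributions. Call a random scalar *$(\sigma,\rho)$-flat* if it lies in any interval of length $\tau$ with probability at most $(\tau+\rho)/\sigma$. A scalar with density at most $1/\sigma$ is $(\sigma,0)$-flat.

**Proposition 2** *The following statements hold.*

*(a) If $\xi$ is $(\sigma,\rho)$-flat and independent of $a^0$, then $a^0+\xi\mathbf 1$ is $(\sigma,\rho)$-spread.*

*(b) A vector with independent $(s,\rho)$-flat components is $(s/n,\rho)$-spread.*

*(c) A Gaussian vector with positive definite covariance $\Sigma$ is $(\sigma,0)$-spread with $\sigma^2=2\pi/(\mathbf 1^\top\Sigma^{-1}\mathbf 1)$.*

*Proof* In (a), given $a^0$, the event confines $\xi$ to an interval of length $\tau$. In (b), raise the components by $\tau$ one at a time. One of these $n$ moves must enter $U$. Given the other components, move $i$ does so only if $a_i$ lies in an interval of length $\tau$. In (c), let $\xi=\mathbf 1^\top\Sigma^{-1}a/(\mathbf 1^\top\Sigma^{-1}\mathbf 1)$. This scalar is uncorrelated with $a-\xi\mathbf 1$, hence independent of it, and has variance $\sigma^2/2\pi$. Apply (a). □

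## 3 Submodular and piecewise quadratic functions

Adding a separable function preserves submodularity, so $\varphi_a$ is submodular. The next lemma is a quantitative form of the comparison argument in [24].

**Lemma 3** *Let $F$ be submodular on $X$, and let $G(x)=F(x)-\sum_ie_i(x_i)$, where each $e_i(t)-\tau t$ is nondecreasing and $\tau\ge0$. For $x,z\in\operatorname{dom}F$,*
$$F(x\wedge z)+G(x\vee z)\le F(x)+G(z)-\tau\|(x-z)_+\|_1. \tag{5}$$

*Proof* We have $\sum_ie_i(x_i\vee z_i)\ge\sum_ie_i(z_i)+\tau\|(x-z)_+\|_1$. Subtract this from the submodular inequality for $F$. □

Taking $e_i=0$ shows that the minimizers of $\varphi_a$ form a compact lattice. We denote its greatest element by $\bar x(a)$. If $x$ minimizes $F$ and $z$ minimizes $G$, then (5) shows that $x\vee z$ minimizes $G$, and that $x\le z$ when $\tau>0$. In particular, $\bar x$ is isotone. Limits of minimizers are minimizers, so $\{a\mid\bar x_i(a)\ge c\}$ is a closed upper set for every $i$ and $c$.

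We also need a standard rounding device; cf. [26]. It uses neither convexity nor submodularity.

**Lemma 4** *Let $F$ be a sum of continuous univariate piecewise quadratic functions of linear forms, on a bounded box $X$, with rational data of encoding length $L$. There is a family $\mathcal V$ of at most $2^{\mathrm{poly}(L)}$ polynomials of degree at most two, with rational coefficients of length $\mathrm{poly}(L)$, such that:*

*(a) for every $a$, the minimum of $F(x)-a^\top x$ on $X$ is $v(a)$ for some $v\in\mathcal V$;*

*(b) given rational $a$ and $x\in X$, one can compute in polynomial time a point of $X$ whose objective value is at most that of $x$ and equals $v(a)$ for some $v\in\mathcal V$.*

*Proof* The knots define hyperplanes that cut $X$ into polytopes, on each of which $F$ is quadratic. Consider the faces of these polytopes on whose affine hull the quadratic is strictly convex, including all vertices. For each such face, put in $\mathcal V$ the minimum of the quadratic minus $a^\top x$ over the affine hull, as a function of $a$. Cramer's rule bounds the coefficients.

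Given $x$, take a polytope containing it and its smallest face containing $x$. If the quadratic is not strictly convex on that face, choose a direction of nonpositive curvature. Moving to the relative boundary in one of its two senses does not increase the objective. Otherwise, move toward the minimizer on the affine hull until reaching it or the relative boundary. Every move but the last lowers the dimension of the face. Every move is a projective map with coefficients of polynomial length, so the numbers stay of polynomial length. This proves (b). Starting at a minimizer proves (a). □

## 4 Solving (1) globally: a synopsis and related literature

The obstacle to solving (1) is a long, exactly flat valley. In Sect. 5 we build one that crosses the kinks of the pairwise terms exponentially often, and hide an NP-complete problem along it.

Submodularity prevents a valley from running in a direction that a shift of $a$ along $\mathbf 1$ cannot detect. Section 6 uses this in an outer loop, where approximate minimizers of shifted problems bound all global minimizers from both sides. The inner loop finds those approximate minimizers by replacing the concave terms with finitely many tangents. Its cost depends on the side lengths of the current box multiplied by the variation of the penalty slopes along those sides. The central estimate is that these products shrink, in expectation, almost as fast as the tolerance.

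### 4.1 Related literature

Discretization solves Markov random field problems with convex pairwise terms [12, 14] and general continuous submodular problems [2, 3] in time polynomial in $1/\varepsilon$. Our inner loop is a method of this kind, applied to the local linear approximation of [28]. The outer loop resembles proximity scaling for separable convex programs [13]. What is new is a proximity estimate for nonconvex problems, which makes the dependence on $1/\varepsilon$ polylogarithmic. Mixed-integer methods [17] solve SCAD and MCP problems globally without a polynomial bound.

Our probabilistic model is a smoothed analysis [21]. The closest precedent is the work of Beier and Vöcking [4], who turn pseudopolynomial algorithms for binary problems into smoothed polynomial ones through the gap between the best and second best solutions. A continuous problem has no such gap. Stability of nonconvex minimizers under independent linear perturbations is used in online learning [22]. Both works perturb $n$ coefficients independently, whereas one scalar suffices here.

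Quadratic programming with one negative eigenvalue is NP-hard on polyhedra [19] and on boxes [29], with no submodularity imposed. Burer, Natarajan and Willemsen [6] ask for the complexity of submodular quadratic minimization on a box. Theorem 6 gives the answer when order constraints are added. It makes no worst-case claim for the box alone.

The Lasso path can have exponentially many pieces [18], and Sharma [20] uses this to prove hardness of tuning its parameter. Li and Singer [16] obtain a polynomial bound by perturbing the design matrix. In Sect. 7 the matrix is fixed and the penalty may be nonconvex.

## 5 NP-hardness in the worst case

We reduce from Simultaneous Incongruences, which is NP-complete [8, Problem AN2]. Given integers $1\le r_j\le m_j$, it asks for an integer $t$ with $t\not\equiv r_j\pmod{m_j}$ for all $j$. We may assume $m_j\ge2$. Residues will be computed by repeated folding, a familiar way to produce sawtooth functions (see, e.g., [23]). The task is to carry out the folding with submodular terms.

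**Proposition 5** *From an instance of Simultaneous Incongruences one can construct in polynomial time a number $Y\ge1$ and a function*
$$V(y)=\sum_{i\ne j}w_{ij}(y_i-y_j)_+^2+\text{a separable quadratic},\qquad w_{ij}\ge0, \tag{6}$$
*with rational data, such that $V\ge0$ everywhere. If the instance is solvable, $V$ has a zero in $[-Y,Y]^n$. Otherwise it has no zero.*

*Proof* **Step 1: folding.** Let $H=\lceil\log_2\prod_jm_j\rceil$ and fix one pair $(r,m)$. Let $c_1,\dots,c_{H+2}$ be the numbers
$$2^{H-1}m,\ \dots,\ 2m,\ m,\ \tfrac m2,\ \tfrac m2-1.$$
Define $v_0=t-r$ and $v_k=|v_{k-1}|-c_k$. The first $H$ folds preserve the distance to $m\mathbb Z$, and $|v_H|\le m$ if and only if $|v_0|\le2^Hm$. Moreover, $v_{H+2}\le0$ if and only if $1\le|v_H|\le m-1$. Hence
$$v_{H+2}\le0\iff|t-r|\le2^Hm\ \text{ and }\ \operatorname{dist}(t-r,m\mathbb Z)\ge1. \tag{7}$$
If a real $t$ satisfies (7) for all pairs, then $\lfloor t\rfloor$ solves the instance. Conversely, a solvable instance has an integer solution in $[0,\prod_jm_j)$, and this satisfies (7) for all pairs.

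**Step 2: a function that vanishes on the folds.** Let
$$G(p,q,z)\triangleq(z-p)^2+(z-q)^2+(p-z)_+^2+(q-z)_+^2-\tfrac23(p-q)^2.$$
This function is symmetric in $p,q$ and is differentiable and strictly convex in $z$. For $p\le q$, its $z$-derivative and its value both vanish at $z=(p+2q)/3$. Thus $G\ge0$, with equality exactly when $z=\frac12(p+q)+\frac16|p-q|$.

The variable $t$ is shared by all pairs $(r,m)$. For each pair put $p_0=t$, introduce variables $q_0$ and $p_k,q_k$ for $1\le k\le H+2$, and form
$$2(2q_0-t-r)^2+\sum_{k=1}^{H+2}S_k+(p_{H+2}-q_{H+2})_+^2, \tag{8}$$
where
$$S_k\triangleq2G(p_{k-1},q_{k-1},p_k)+(4q_k-2p_k-p_{k-1}-q_{k-1}-o_k)^2,\qquad o_k\triangleq\frac{c_k}{6\cdot12^{k-1}}.$$
Let $V$ be the sum of (8) over all pairs. Every term is nonnegative. Given $t$, the first term of (8) and all the $S_k$ vanish for exactly one choice of the other variables. For that choice,
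$$p_0-q_0=\frac{v_0}2,\qquad p_k-q_k=\frac{|p_{k-1}-q_{k-1}|-3o_k}{12}=\frac{v_k}{2\cdot12^k}.$$
By Step 1, $V$ has a zero if and only if the instance is solvable. At a zero, $p_k$ lies between $p_{k-1}$ and $q_{k-1}$, and $q_k-o_k/4$ is a convex combination of these three numbers. So $Y=(H+3)2^H\max_jm_j$ is large enough.

**Step 3: the Z-structure.** Set aside the terms $(\cdot)_+^2$, whose coefficients are nonnegative. The mixed terms in the rest of $S_k$ are
$$\tfrac{14}3\,p_{k-1}q_{k-1}-8\,q_kp_{k-1}-8\,q_kq_{k-1}-16\,p_kq_k,$$
since those in $p_kp_{k-1}$ and $p_kq_{k-1}$ cancel. For $k\ge2$, the positive term is outweighed by $-16\,p_{k-1}q_{k-1}$ from $S_{k-1}$. For $k=1$, it is outweighed by $-8\,p_0q_0$ from the first term of (8). All mixed coefficients of the sum are therefore nonpositive. The identity
$$-2y_iy_j=(y_i-y_j)_+^2+(y_j-y_i)_+^2-y_i^2-y_j^2$$
puts $V$ in the form (6). □

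A small change yields a result on quadratic programs.

**Theorem 6** *It is NP-hard to minimize a quadratic function over an order polytope $\{x\in[0,1]^n\mid x_i\le x_j\ \forall(i,j)\in E\}$, even if its Hessian is a symmetric Z-matrix that becomes positive definite when one diagonal entry is increased.*

*Proof* In $S_k$, replace $2G(p,q,z)$ by $4(z-p)(z-q)$ and impose $z\ge p$ and $z\ge q$. Under these constraints the product is nonnegative, and vanishes exactly when $z=\max(p,q)$. Take $o_k=c_k/(2\cdot4^{k-1})$, and replace the last term of (8) by the constraint $p_{H+2}\le q_{H+2}$. At a zero we now have $p_k-q_k=v_k/(2\cdot4^k)$. So the constrained minimum on $[-Y,Y]^n$ is zero if and only if the instance is solvable. A common affine change of the variables maps this cube to $[0,1]^n$.

The coefficient $14/3$ in Step 3 becomes $6<8$, so the Hessian is a Z-matrix. The quadratic part of each $S_k$ is invariant under translation along $\mathbf 1$, and
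$$2(2q_0-t)^2=4(q_0-t)^2+4q_0^2-2t^2.$$
Hence the quadratic part of the objective is the Laplacian form of a connected graph with positive weights, plus the terms $4q_0^2$, minus a multiple of $t^2$. Without the last term it is positive definite. □

We now let the penalty supply the negative curvature in $V$.

**Theorem 7** *Fix $f:\mathbb R_+\to\mathbb R_+$. Suppose that $f$ is three times continuously differentiable near a rational $t_0>0$, that $f''(t_0)<0$, and that $f(t_0),f'(t_0),f''(t_0)$ can be computed to $b$ binary digits in time polynomial in $b$. Given rational data for (4) and rationals $\beta$ and $\varepsilon>0$ in binary, it is NP-hard to distinguish an optimal value at most $\beta$ from one at least $\beta+\varepsilon$. This holds both without bounds and with the bounds $|x_i|\le2t_0$.*

The hypothesis holds for SCAD, MCP, $\log(1+t)$ and $t^p$ with $0<p<1$, all with rational parameters.

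*Proof* Take $V$ and $Y$ from Proposition 5. By Lemma 4(a), we can compute $\nu>0$ of polynomial length such that $V\ge\nu$ on $[-Y,Y]^n$ if the instance is unsolvable. Let $C$ be an integer exceeding the absolute value of each coefficient of $y_i^2$ in the separable part of (6).

For a small rational $\zeta>0$, put $x_i=t_0+\zeta y_i$. Let $\kappa_0,\kappa_1,\kappa_2$ be rationals within $\zeta^3$ of $f(t_0)$, $f'(t_0)$ and $-f''(t_0)/2$. For $\zeta Y$ small, $\kappa_2$ is bounded away from zero and
$$f(x_i)=\kappa_0+\kappa_1\zeta y_i-\kappa_2\zeta^2y_i^2+O(\zeta^3Y^3)\qquad(|y_i|\le Y), \tag{9}$$
with a constant depending only on $f$. Let $\omega=\kappa_2\zeta^2/C$ and
$$\theta_0(x)\triangleq\omega V(y)+\sum_{i=1}^n(\kappa_2\zeta^2y_i^2-\kappa_1\zeta y_i)+c_0.$$
Each $y_i^2$ has a positive coefficient in the separable part. We may thus choose the constant $c_0$ so that $\theta_0$ has exactly the form of the first two sums in (4). In particular, $\theta_0\ge0$.

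Add two variables $x_-$ and $x_+$, and let
$$P\triangleq(x_--t_0+\zeta Y)^2+(x_+-t_0-\zeta Y)^2+\sum_{i=1}^n\big[(x_--x_i)_+^2+(x_i-x_+)_+^2\big].$$
Its zero set $Z$ is given by $x_\pm=t_0\pm\zeta Y$ and $y\in[-Y,Y]^n$. Let $F\ge0$ be $\theta_0$ plus the penalties of all $n+2$ variables. By (9), on $Z$ we have
$$F=\omega V(y)+\beta_0+O(n\zeta^3Y^3),\qquad\beta_0\triangleq c_0+(n+2)\kappa_0-2\kappa_2\zeta^2Y^2.$$
Since $\omega$ is of order $\zeta^2/C$, a $\zeta$ of polynomial length makes the error at most $\varepsilon\triangleq\omega\nu/4$. Put $\beta=\beta_0+\varepsilon$. Then $\min_ZF\le\beta$ for a solvable instance, and $\min_ZF\ge\beta+2\varepsilon$ otherwise.

The instance of (4) is $F+WP$ for a large $W$. In the solvable case its value is at most $\beta$. In the other case, suppose that $F+WP<\beta+\varepsilon$ at some point. Since $F\ge0$, that point is within $2\sqrt{(\beta+\varepsilon)/W}$ of $Z$ in the maximum norm. On the $\zeta$-neighborhood of $Z$, the function $F$ has a computable Lipschitz bound of polynomial length. So a $W$ of polynomial length forces $F\ge\min_ZF-\varepsilon\ge\beta+\varepsilon$ at that point, a contradiction. Finally, $Z$ satisfies the bounds $|x_i|\le2t_0$, so imposing them changes nothing in the argument. □

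## 6 The polynomial-step two-loop algorithm

We return to (1) under (Z) and (F). Fix $0<\varepsilon<\lambda R$ and define
$$N\triangleq\Big\lceil\log_2\frac{\lambda R}\varepsilon\Big\rceil,\quad\mathcal L\triangleq\log_2\frac{2n\lambda R}\varepsilon,\quad\eta_k\triangleq2^{-k}\lambda R,\quad T_k\triangleq\{\lambda,\tfrac\lambda2,\dots,2^{-k}\lambda\}.$$

---

**Algorithm I: Outer loop for computing an $\varepsilon$-minimizer of (1)**

**Initialization.** Let $B^0=[\ell^0,u^0]=X$ and $k=0$.

**General iteration.** If $k=N$, return $B^N$ and an $\eta_N$-minimizer of $\varphi_a$ over $B^N$. Otherwise, for each $\tau\in T_k$, compute $\eta_k$-minimizers $z^{+\tau}$ of $\varphi_{a+\tau\mathbf 1}$ and $z^{-\tau}$ of $\varphi_{a-\tau\mathbf 1}$ over $B^k$. Set
$$\tilde u_i=\min_{\tau\in T_k}\Big(z_i^{+\tau}+\frac{\eta_k}\tau\Big),\qquad\tilde\ell_i=\max_{\tau\in T_k}\Big(z_i^{-\tau}-\frac{\eta_k}\tau\Big).$$
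Round $\tilde u_i$ up and $\tilde\ell_i$ down to multiples of $\eta_k/\lambda$. Let $B^{k+1}=[\ell^{k+1},u^{k+1}]=B^k\cap[\tilde\ell,\tilde u]$, and repeat with $k\leftarrow k+1$.

---

Postponing the computation of the approximate minimizers, we show that the boxes are valid and nearly as tight as the shifted solutions allow.

**Lemma 8** *Every $B^k$ contains all global minimizers of (1). Moreover, for $k<N$ and $\tau\in T_k$,*
$$\bar x(a-2\tau\mathbf 1)-\frac{3\eta_k}\tau\mathbf 1\ \le\ \ell^{k+1}\ \le\ u^{k+1}\ \le\ \bar x(a+2\tau\mathbf 1)+\frac{3\eta_k}\tau\mathbf 1. \tag{10}$$

*Proof* Let $x^*$ be a global minimizer and assume inductively that $x^*\in B^k$. Put $w^\pm=\bar x(a\pm2\tau\mathbf 1)$. Lemma 3 gives $w^-\le x^*\le w^+$. Hence $B^k$ contains the four points
$$w^-\vee z^{-\tau},\qquad z^{-\tau}\wedge x^*,\qquad x^*\vee z^{+\tau},\qquad z^{+\tau}\wedge w^+. \tag{11}$$
Consider the sequence $w^-,z^{-\tau},x^*,z^{+\tau},w^+$. The linear terms of the corresponding problems increase by $\tau\mathbf 1$ at each place. Apply (5) to a consecutive pair $(x,z)$ with objectives $F$ and $G$:
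$$\tau\|(x-z)_+\|_1\le[F(x)-F(x\wedge z)]+[G(z)-G(x\vee z)].$$
One member of the pair is a minimizer over $X$, so its bracket is nonpositive. The other is an $\eta_k$-minimizer over $B^k$ and is compared with a point of (11), so its bracket is at most $\eta_k$. Thus $x\le z+(\eta_k/\tau)\mathbf 1$ for all four pairs.

The two middle pairs give $x^*\in B^{k+1}$. The two outer pairs give (10), because rounding costs at most $\eta_k/\lambda\le\eta_k/\tau$. □

### 6.1 The inner loop

Let $\psi_i(t)\triangleq\lambda|t|-f_i(|t|)$. This function is even, and convex and nondecreasing on $\mathbb R_+$, so it is convex on $\mathbb R$. Its right derivative $\psi_i'$ takes values in $[-\lambda,\lambda]$. Define the *area* of an interval by
$$A_i([c,d])\triangleq(d-c)\big(\psi_i'(d)-\psi_i'(c)\big).$$
For a box $B$, write $A_i(B)$ for the area of its $i$-th side. By convexity, for $t,y\in[c,d]$,
$$0\le\psi_i(t)-\psi_i(y)-\psi_i'(y)(t-y)\le(t-y)\big(\psi_i'(t)-\psi_i'(y)\big)\le A_i([c,d]). \tag{12}$$

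We use the following known result.

- **(SFM)** Let a submodular function be given on a product of chains with $M_1+1,\dots,M_n+1$ elements, and let $M=\sum_iM_i$. If its values lie in an interval of length $\Omega$ and $0<\eta\le\Omega$, an $\eta$-minimizer can be found with $O(M^2\log(2M\Omega/\eta))$ evaluations and $\mathrm{poly}(M,\log(2\Omega/\eta))$ further operations.

Indeed, its Lovász extension is a convex function with the same minimum on a product of simplices of total dimension $M$. At any point, $M+1$ evaluations give a subgradient and a grid point that is no worse [3]. Vaidya's cutting plane method needs $O(M\log(2M\Omega/\eta))$ subgradients; see [25] and [5, Sect. 2.3].

---

**Algorithm II: construction of an $\eta$-minimizer of $\varphi_b$ over a box $B$**

**Initialization.** Bisect each side of $B$ repeatedly, splitting an interval whenever its area exceeds $\eta/(2n)$. Let $\mathcal G_i$ be the set of endpoints on side $i$, and let $\mathcal G=\prod_i\mathcal G_i$.

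**Main step.** By (SFM), find an $(\eta/2)$-minimizer $y\in\mathcal G$ of
$$\Phi(y)\triangleq\min_{x\in B}\Big[\theta(x)-b^\top x+\lambda\|x\|_1-\sum_i\big(\psi_i(y_i)+\psi_i'(y_i)(x_i-y_i)\big)\Big].$$
Return a point $x$ attaining the minimum in $\Phi(y)$.

---

**Proposition 9** *Let $B\subseteq X$ meet $\operatorname{dom}\theta$ and let $0<\eta\le\lambda R$. Algorithm II returns an $\eta$-minimizer of $\varphi_b$ over $B$ in $O(M^2\log(2n\lambda R/\eta))$ steps. Here $M$ is the total number of intervals in the grid, and*
$$M^2\le2n^2+\frac{64n^2}\eta\sum_iA_i(B). \tag{13}$$

*Proof* Put $\chi_i=2nA_i(B)/\eta$. The intervals at depth $d$ on side $i$ have total area at most $2^{-d}A_i(B)$. So at most $\min(2^d,2^{-d}\chi_i)$ of them are split. Summing over $d$, side $i$ ends with at most $1+4\sqrt{\chi_i}$ intervals. The Cauchy–Schwarz inequality gives (13).

Each evaluation of $\Phi$ is one step. Since $\psi_i'$ is nondecreasing, the bracket defining $\Phi$ is submodular in $(x,y)$. Partial minimization preserves submodularity [24], so $\Phi$ is submodular.

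Let $m^*=\min_B\varphi_b$. By (12), the bracket is at least $\varphi_b(x)$, the values of $\Phi$ lie in $[m^*,m^*+2n\lambda R]$, and $\min_{\mathcal G}\Phi\le m^*+\eta/2$. Hence the output satisfies $\varphi_b(x)\le\Phi(y)\le m^*+\eta$. The step count follows from (SFM), because (13) and $A_i(B)\le2\lambda R$ give $\log M=O(\log(2n\lambda R/\eta))$. □

### 6.2 Expected complexity

It remains to bound the areas. Short sides alone are not enough, since $\psi_i'$ may vary arbitrarily fast. We therefore estimate length and slope variation together.

**Lemma 10** *Let $a$ be $(\sigma,\rho)$-spread with $\rho R\le\varepsilon$. For $k<N$, let $J$ be the intersection of $[\ell_i,u_i]$ with all the intervals that (10) gives for component $i$, as $\tau$ ranges over $T_k$. Then*
$$\Pr\big([t,t+r]\subseteq J\big)\le\frac{49\,\eta_k}{\sigma r}\qquad\text{for all }t\text{ and all }r>6\eta_k/\lambda, \tag{14}$$
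*and*
$$\mathbb E\,A_i(B^{k+1})\le\eta_k\Big(24+136\,\frac{k\lambda}\sigma\Big). \tag{15}$$

*Proof* Write $\eta=\eta_k$, and note that $\eta>\varepsilon$. For (14) we may assume $r\le R$. The number $6\eta/r$ lies strictly between $\min T_k=\eta/R$ and $\max T_k=\lambda$. So some $\tau\in T_k$ satisfies $6\eta/r<\tau\le12\eta/r$. If $[t,t+r]\subseteq J$, then
$$\bar x_i(a-2\tau\mathbf 1)\le t+\frac{3\eta}\tau<t+\frac r2<t+r-\frac{3\eta}\tau\le\bar x_i(a+2\tau\mathbf 1).$$
For the upper set $U=\{b\mid\bar x_i(b-2\tau\mathbf 1)\ge t+r/2\}$, this says that $a\notin U$ and $a+4\tau\mathbf 1\in U$. That event has probability at most $(4\tau+\rho)/\sigma$. Since $\rho\le\eta/r$, we obtain (14).

Let $\mu$ be the Lebesgue–Stieltjes measure of $\psi_i'$. Its total mass is at most $2\lambda$. By Lemma 8, $A_i(B^{k+1})\le|J|\,\mu(J)$. For $t\in J$, the length $|J|$ is the sum of the distances from $t$ to the two ends of $J$. Tonelli's theorem and (14) give
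$$\begin{aligned}\mathbb E\big[|J|\,\mu(J)\big]&=\int\!\!\int_0^R\Big(\Pr([t,t+r]\subseteq J)+\Pr([t-r,t]\subseteq J)\Big)\,dr\,\mu(dt)\\&\le4\lambda\Big(\frac{6\eta}\lambda+\frac{49\,\eta}\sigma\ln\frac{\lambda R}\eta\Big).\end{aligned}$$
As $\lambda R/\eta=2^k$ and $196\ln2<136$, this proves (15). □

We can now state the main result.

**Theorem 11** *Assume (Z) and (F), and let $0<\varepsilon<\lambda R$. For every $a$, Algorithm I with Algorithm II as its inner loop returns an $\varepsilon$-minimizer of (1) and a box containing it and all global minimizers. If $a$ is $(\sigma,\rho)$-spread with $\rho R\le\varepsilon$, then:*

*(a) the expected number of steps is $O\big(n^3\mathcal L^3(1+\mathcal L\lambda/\sigma)\big)$;*

*(b) for every $\delta\in(0,1)$, with probability at least $1-\delta$, the total number of steps, penalty evaluations and arithmetic operations is polynomial in $n$, $\lambda/\sigma$, $\mathcal L$ and $1/\delta$;*

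*(c) for $r>12\varepsilon/\lambda$, all sides of the box are shorter than $2r$ with probability at least $1-98nR\varepsilon/(\sigma r^2)$.*

*Proof* Correctness follows from Lemma 8, Proposition 9 and $\eta_N\le\varepsilon$.

Iteration $k$ calls Algorithm II at most $2k+2$ times, always with the same grid. Let $M_k$ be its number of intervals. We have $A_i(B^0)\le2\eta_0$. Together with (13) and (15), this gives
$$\mathbb E\,M_k^2=O\big(n^3(1+k\lambda/\sigma)\big).$$
Each call takes $O(M_k^2\mathcal L)$ steps, and $N\le\mathcal L$. Summing over $k$ proves (a). Markov's inequality applied to $\sum_kM_k^2$ proves (b).

For (c), a side of length at least $2r$ contains one of the at most $R/r$ intervals $[\ell_i+jr,\ell_i+(j+1)r]\subseteq[\ell_i,u_i]$. Apply (14) with $\eta_{N-1}\le2\varepsilon$, and sum over $i$ and $j$. □

The algorithm does not need to know $\sigma$. As an illustration, let $h_i(x_i)=x_i^2/2$ in (3), and let $a$ be any signal observed with independent Gaussian noise of standard deviation $s$. For the customary choice $\lambda=O(s\sqrt{\log n})$, Proposition 2(c) gives $O(n^{3.5})$ expected steps up to logarithmic factors. This holds for all pairwise terms and for any curvature of the penalty.

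**Remark 12** Convexity of $\theta$ serves only to make (2) tractable, and the method also applies with function values alone. Let $F$ be continuous and submodular on $X$, with values in an interval of length $\Omega$. Suppose that $F(x)-\Lambda x_i^2/2$ is concave in $x_i$ for each $i$, where $\Lambda>0$, and let $\xi$ be uniform on $[0,\sigma]$. Take $\lambda=\Lambda R$ and $\psi_i(t)=\Lambda t^2/2$ on $[\ell_i,u_i]$. In Algorithm II, let $\Phi$ be the shifted objective itself, and return $y$. Moving one component to the better end of its grid interval costs at most the area of that interval, so the same proofs apply. Thus $F(x)-\xi\mathbf 1^\top x$ is minimized within $\varepsilon$ with an expected number of evaluations at most $n^3(1+\Lambda R/\sigma)$ times a polynomial in $\log\big(2n(\Omega+\sigma R+\Lambda R^2)/\varepsilon\big)$.

### 6.3 A summarizing result on exact solutions

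For piecewise quadratic instances, we obtain exact solutions in the Turing model.

**Theorem 13** *Consider a piecewise quadratic instance of (1) with linear term $a^0$.*

*(a) If every $f_i$ is piecewise affine, a global minimizer can be computed in polynomial time.*

*(b) Let $s>0$ be rational, let $L$ be the encoding length of the instance together with $s$, and let $\delta\in(0,1)$. Let $a=a^0+s\xi\mathbf 1$ with $\xi$ a scalar, or $a=a^0+s\xi$ with $\xi$ a vector. In either case, let the components of $\xi$ be independent and uniform on $2^{-b}\mathbb Z\cap[0,1)$. There is a universal polynomial $\pi$ such that, if $b\ge\pi(L)+2\log_2(1/\delta)$, then with probability at least $1-\delta$ an exact global minimizer of $\varphi_a$ is computed in time polynomial in $L$, $b$, $\lambda/s$ and $1/\delta$.*

*Proof* In both parts we replace (SFM) by exact minimization of a rational-valued submodular function on a product of chains. This takes polynomial time [10, Chap. 10].

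Part (a) is the analogue of the $\ell_0$-result in [11]. Let $\mathcal G_i$ contain an interior point of each affine piece of $\psi_i$. Then $\psi_i$ is the maximum of its tangents at these points. With $B=X$, minimizing $\Phi$ therefore solves (1).

For (b), run Algorithm I and apply Lemma 4(b) to its output. Because the bounds are rounded, all subproblems have data of polynomial length. The value obtained is $v(a)$ and the optimal value is $v^*(a)$, for some $v,v^*\in\mathcal V$ with $0\le v(a)-v^*(a)\le\varepsilon$. It suffices to show that, with high probability, no difference of two members of $\mathcal V$ is this small unless it vanishes identically in $\xi$.

Let $P$ be a nonzero integer polynomial of degree at most two, and let $0<\beta<1$. We claim that
$$\Pr(|P(\xi)|\le\beta)\le4\sqrt\beta+2^{1-b}. \tag{16}$$
This is clear for constant $P$. If some $\xi_j^2$ occurs, condition on the other components. The event then confines $\xi_j$ to two intervals of length $2\sqrt\beta$. Otherwise, write $P=\xi_jP_1+P_0$, where $P_0,P_1$ do not involve $\xi_j$ and $P_1$ is a nonzero integer affine function. We have $\Pr(|P_1|\le\sqrt\beta)\le2\sqrt\beta+2^{-b}$. When $|P_1|>\sqrt\beta$, the event confines $\xi_j$ to one interval of length $2\sqrt\beta$. This proves (16).

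There are at most $2^{\mathrm{poly}(L)}$ differences. Each becomes an integer polynomial in $\xi$ after multiplication by a positive integer at most $2^{\mathrm{poly}(L)}$. So for suitable $\varepsilon=\delta^22^{-\mathrm{poly}(L)}$ and $\pi$, the output is exact with probability at least $1-\delta/2$. By Proposition 2, $a$ is $(s/n,s2^{-b})$-spread. Enlarging $\pi$ ensures that $s2^{-b}R\le\varepsilon$. The bound on $\sum_kM_k^2$ in the proof of Theorem 11 then gives the running time with probability at least $1-\delta/2$. □

**Corollary 14** *Fix a rational piecewise quadratic $f$ satisfying (F), and suppose that P $\ne$ NP. The piecewise quadratic instances of (1) with all $f_i=f$ are solvable in polynomial time if and only if $f$ is piecewise affine.*

*Proof* Sufficiency is Theorem 13(a). Any other $f$ has a piece with $f''<0$, so Theorem 7 applies. □

The factor $\lambda/s$ in Theorem 13(b) cannot be replaced by its logarithm unless NP $\subseteq$ BPP. In the bounded instances of Theorem 7, a perturbation of size $s$ changes the objective by at most $2nt_0s$. An $s$ of polynomial length therefore preserves the gap.

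## 7 The parametric problem

We now restore the sparsity parameter $\gamma\in[0,\bar\gamma]$:
$$\underset{x\in X}{\textbf{minimize}}\ \ \theta(x)-a^\top x+\gamma\sum_{i=1}^nf_i(|x_i|). \tag{17}$$
Let $\bar x(a,\gamma)$ be the greatest global minimizer. For a nonconvex penalty, it may jump as $\gamma$ varies.

Fix finite sets $\mathcal K_i\subset\mathbb R$ and let $K=\sum_i|\mathcal K_i|$. The *pattern* of $x$ is the list of signs of $x_i-c$, in $\{-,0,+\}$, for all $i$ and $c\in\mathcal K_i$. A *breakpoint* is a value $\gamma\in(0,\bar\gamma)$ that has no neighborhood on which the pattern of $\bar x(a,\cdot)$ is constant. We count breakpoints by dominating a change of $\gamma$ with a shift of $a$, in the spirit of the comparisons between parameters used in percolation theory [1].

**Theorem 15** *Assume (Z) and (F), and let $a$ be $(\sigma,0)$-spread. The expected number of breakpoints is at most $2K\lambda\bar\gamma/\sigma$. If $\theta$ is strongly convex, the bounds defining $X$ may be infinite.*

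*Proof* With infinite bounds, strong convexity keeps the sets of minimizers nonempty, compact and locally bounded in $a$. So the facts following Lemma 3 still hold.

Divide $[0,\bar\gamma]$ into closed intervals of length $\Delta$ and put $\tau=\lambda\Delta/2$. Let $\gamma$ lie in one of them, with midpoint $\gamma'$. The functions $t\mapsto\tau t\pm(\gamma-\gamma')f_i(|t|)$ are nondecreasing. Hence Lemma 3 gives
$$\bar x(a-\tau\mathbf 1,\gamma')\le\bar x(a,\gamma)\le\bar x(a+\tau\mathbf 1,\gamma').$$
Call the interval *undecided* if the two outer vectors have different patterns. On every other interval the pattern is constant.

On an undecided interval, one of the $2K$ conditions $x_i\ge c$ or $x_i>c$ fails for the left vector and holds for the right one. By Definition 1, this has probability at most $2K\cdot2\tau/\sigma=2K\lambda\Delta/\sigma$. The expected number of undecided intervals is thus at most $2K\lambda\bar\gamma/\sigma$, for every $\Delta$.

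Each breakpoint belongs to an undecided interval. For small $\Delta$, any finitely many distinct breakpoints belong to distinct intervals. Let $\Delta\downarrow0$ and apply Fatou's lemma. □

**Corollary 16** *Let $\theta(x)=\frac12x^\top Qx$ with $Q$ a Stieltjes matrix, that is, a symmetric positive definite Z-matrix. Let the $f_i$ be piecewise quadratic and satisfy (F), and let $a$ be $(\sigma,0)$-spread. Let $\mathcal K_i$ consist of zero, the finite bounds on $x_i$, and the knots of $t\mapsto f_i(|t|)$. Then the breakpoints divide $(0,\bar\gamma)$ into an expected number of at most $1+2K\lambda\bar\gamma/\sigma$ open intervals, on each of which $\bar x(a,\cdot)$ is a rational function of $\gamma$.*

*In particular, without bounds, the weighted $\ell_1$-path with any weights $p>0$ has at most $1+2n\|p\|_\infty\bar\gamma/\sigma$ affine pieces on $(0,\bar\gamma)$ in expectation.*

*Proof* Between consecutive breakpoints the pattern is constant. Let $\alpha$ index the components that are not in $\mathcal K_i$. The other components are fixed. Near $\bar x$, the objective is quadratic in $x_\alpha$, with a linear term affine in $\gamma$ and Hessian $Q_{\alpha\alpha}+\gamma D$ for a fixed diagonal matrix $D$.

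This Hessian is positive semidefinite by optimality. A nonzero null vector would give global minimizers on both sides of $\bar x$, which is impossible for the greatest one. Hence the Hessian is nonsingular, and $\bar x_\alpha$ is the unique solution of the stationarity equations. For the $\ell_1$-function we have $D=0$, $K=n$ and $\lambda=\|p\|_\infty$. □

Standard parametric quadratic programming traces the $\ell_1$-path with one convex quadratic program and one ratio test per piece. Thus, on spread data, the interval search proposed in [9] for bilevel selection of $\gamma\le\bar\gamma$ needs an expected $O(1+n\|p\|_\infty\bar\gamma/\sigma)$ intervals. This holds for every Stieltjes matrix and all positive weights, with the signs of the variables unknown.

For SCAD and MCP, Corollary 16 bounds the size of the global path, and Theorem 13 computes a global minimizer at any prescribed rational $\gamma$ under its noise model. We have not given an algorithm that locates all the jumps of this path exactly.

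## References

1. Aizenman, M., Grimmett, G.: Strict monotonicity for critical points in percolation and ferromagnetic models. J. Stat. Phys. **63**, 817–835 (1991)
2. Axelrod, B., Liu, Y.P., Sidford, A.: Near-optimal approximate discrete and continuous submodular function minimization. In: Proceedings of SODA (2020). arXiv:1909.00171
3. Bach, F.: Submodular functions: from discrete to continuous domains. Math. Program. **175**, 419–459 (2019)
4. Beier, R., Vöcking, B.: Typical properties of winners and losers in discrete optimization. SIAM J. Comput. **35**, 855–881 (2006)
5. Bubeck, S.: Convex optimization: algorithms and complexity. Found. Trends Mach. Learn. **8**, 231–357 (2015)
6. Burer, S., Natarajan, K., Willemsen, R.: On the semidefinite representability of continuous quadratic submodular minimization with applications to pricing and moment problems. arXiv:2504.03996 (revised 2026)
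7. Fan, J., Li, R.: Variable selection via nonconcave penalized likelihood and its oracle properties. J. Am. Stat. Assoc. **96**, 1348–1360 (2001)
8. Garey, M.R., Johnson, D.S.: Computers and Intractability. Freeman, San Francisco (1979)
9. Gómez, A., He, Z., Pang, J.S.: Linear-step solvability of some folded concave and singly-parametric sparse optimization problems. Math. Program. (2022). https://doi.org/10.1007/s10107-021-01766-4
10. Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer, Berlin (1988)
11. Han, S., Gómez, A., Pang, J.S.: On polynomial-time solvability of combinatorial Markov random fields. arXiv:2209.13161 (2022)
12. Hochbaum, D.S.: An efficient algorithm for image segmentation, Markov random fields and related problems. J. ACM **48**, 686–701 (2001)
13. Hochbaum, D.S., Shanthikumar, J.G.: Convex separable optimization is not much harder than linear optimization. J. ACM **37**, 843–862 (1990)
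14. Ishikawa, H.: Exact optimization for Markov random fields with convex priors. IEEE Trans. Pattern Anal. Mach. Intell. **25**, 1333–1336 (2003)
15. Kozlov, M.K., Tarasov, S.P., Khachiyan, L.G.: The polynomial solvability of convex quadratic programming. USSR Comput. Math. Math. Phys. **20**(5), 223–228 (1980)
16. Li, Y., Singer, Y.: The well tempered Lasso. arXiv:1806.03190 (2018)
17. Liu, H., Yao, T., Li, R.: Global solutions to folded concave penalized nonconvex learning. Ann. Stat. **44**, 629–659 (2016)
18. Mairal, J., Yu, B.: Complexity analysis of the Lasso regularization path. In: Proceedings of ICML (2012)
19. Pardalos, P.M., Vavasis, S.A.: Quadratic programming with one negative eigenvalue is NP-hard. J. Glob. Optim. **1**, 15–22 (1991)
20. Sharma, D.: Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms. arXiv:2611.41887 (2026)
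21. Spielman, D.A., Teng, S.H.: Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. J. ACM **51**, 385–463 (2004)
22. Suggala, A.S., Netrapalli, P.: Online non-convex learning: following the perturbed leader is optimal. In: Proceedings of ALT (2020)
23. Telgarsky, M.: Benefits of depth in neural networks. In: Proceedings of COLT (2016)
24. Topkis, D.M.: Minimizing a submodular function on a lattice. Oper. Res. **26**, 305–321 (1978)
25. Vaidya, P.M.: A new algorithm for minimizing convex functions over convex sets. Math. Program. **73**, 291–341 (1996)
26. Vavasis, S.A.: Quadratic programming is in NP. Inf. Process. Lett. **36**, 73–77 (1990)
27. Zhang, C.H.: Nearly unbiased variable selection under minimax concave penalty. Ann. Stat. **38**, 894–942 (2010)
28. Zou, H., Li, R.: One-step sparse estimates in nonconcave penalized likelihood models. Ann. Stat. **36**, 1509–1533 (2008)
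29. Standard quadratic programming is NP-hard with one negative direction. arXiv:2612.16731 (2026)
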